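# How Many Latent Samples Does a Personalized Choice Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** RUMnets, introduced by Aouad and Désir, approximate a random utility model by averaging $K^2$ logit models whose utilities are neural networks of product and customer attributes. We determine how large $K$ must be when the size of the networks is unrestricted. Consider $n$ products, assortments of size at most $\kappa$, $d$ continuous customer attributes, and a uniform error $\eta$. For large catalogs, the necessary and sufficient number of latent classes is $\Theta(d/\eta+\kappa\log n/\eta^2)$. The second term is the cost of describing one customer profile. The first is the price of personalization. It has a topological origin, and it arises even when every profile is exactly a mixture of two logit models. It does not depend on how quickly preferences vary across customers. Trainable mixture weights leave its order unchanged, whereas customer-dependent weights reduce it from $d/\eta$ to $d$. The upper bounds rest on a version of the approximate Carathéodory theorem in which the approximation varies continuously with a parameter.

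## 1. Introduction

Firms that personalize their offers need a choice model for every customer profile. Customers with the same profile still differ, and latent-class models describe these differences by a finite list of preference types. The length of this list governs the cost of making a prediction and the size of the resulting assortment problems.

The RUMnet architecture of Aouad and Désir (2022) uses one list for all profiles. It crosses $K$ samples of unobserved product attributes with $K$ samples of unobserved customer attributes. This gives $K^2$ equally weighted classes, whose utilities vary with the customer's observed attributes $z$. Aouad and Désir show that such models are universal approximators, and they relate a sufficient value of $K$ to the complexity of the utility network.

If the networks may be arbitrarily large, one might expect personalization to be free: fit a short list at each $z$ and let the networks interpolate. But each class must follow its own continuous path as $z$ changes, so the lists have to fit together. This raises three questions. Does personalization require more classes than any single profile does? If so, what determines how many? Would different mixture weights help?

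**Preview of our results.** We answer these questions up to absolute constants (Theorem 1).

| Approximating model | Classes needed for uniform error $\eta$ |
|---|---|
| A separate mixture for each profile | $\Theta(\kappa\log n/\eta^2)$ |
| RUMnet, with equal or trainable weights | $\Theta(d/\eta+\kappa\log n/\eta^2)$ |
| Weights that depend continuously on the customer | $\Theta(d+\kappa\log n/\eta^2)$ |

For the lower bound, we construct a population with two types at every profile, where the types cannot be labeled consistently across profiles. In any approximating mixture, about $d/2$ classes are caught between the two types at the same profile.

The main work is to show that nothing worse can happen. Independent sampling gives no bound in terms of these parameters alone, because the utility field can decorrelate arbitrarily fast across customers. Even for slowly varying fields, the usual uniform convergence argument costs $d/\eta^2$. We instead round all profiles at once by a continuous procedure. It leaves only $O(d)$ classes in transition at each profile, while the sampling error stays at its level for a single profile.

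**Directly related literature.** McFadden and Train (2000) proved the universality of mixed logit models without bounding the number of classes. In the absence of customer attributes, Chierichetti et al. (2018, 2021) obtained compact approximations by sampling rankings, and showed that $\tilde\Theta(n)$ classes are necessary and sufficient when all assortments are allowed. The sketching bounds of Liberty et al. (2016) and Chierichetti et al. (2026) give the first row of the table up to a logarithmic factor. These results concern one profile at a time. Our subject is the dependence on $d$, for which we know of no earlier lower bound, and of no upper bound that is free of smoothness or network-size parameters.

Topological obstructions to continuous representations go back at least to Smale (1987) and DeVore et al. (1989). Zhang et al. (2020) observed them for networks that output unordered sets. Dym et al. (2024) showed that input-dependent weights relieve them in equivariant learning. Our rounding procedure adapts the walks of discrepancy theory (Lovett and Meka 2015), particularly the deterministic walk of Levy et al. (2017). See Reis and Rothvoss (2022) for the link between discrepancy and approximate Carathéodory theorems. Those methods round a single point, whereas we round a continuous family.

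## 2. Personalized Mixtures of Logit Models

### 2.1. RUM discrete choice models

Let $\mathcal X$ be a set of $n$ products and let $\mathcal Z=[-1,1]^d$. A choice model specifies the probability $\pi(x,z,A)$ that a customer with attributes $z$ picks $x$ from an assortment $A$ with $|A|\le\kappa$. We measure errors by
$$\|\pi-\hat\pi\|=\sup_{z,\;A,\;x\in A}|\pi(x,z,A)-\hat\pi(x,z,A)|.$$

As in Aouad and Désir (2022), a *RUM model* is generated by maximizing $U(x,\epsilon(x),z,\nu(z))$. Here $U$ is bounded and continuous, $\epsilon$ and $\nu$ are independent, uniformly distributed, continuous random fields, and ties have probability zero at each $z$.

Let $\Sigma$ be the set of rankings of $\mathcal X$, and let $\Delta$ be the simplex of distributions on $\Sigma$. Put $v_{x,A}(\sigma)=1$ if $\sigma$ ranks $x$ first in $A$, and $v_{x,A}(\sigma)=0$ otherwise.

**Fact 1.** *The RUM models are exactly the models $\pi(x,z,A)=\langle v_{x,A},\mu(z)\rangle$ with $\mu:\mathcal Z\to\Delta$ continuous.*

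### 2.2. RUMnets and two variants

A *mixture with $S$ classes* is a model
$$\hat\pi(x,z,A)=\sum_{k=1}^S w_k(z)\,\frac{e^{u_k(x,z)}}{\sum_{x'\in A}e^{u_k(x',z)}},$$
where the utilities $u_k$ and the probability vector $w$ are continuous. We call it *uniform* if $w_k\equiv1/S$, *weighted* if $w$ is constant, and *gated* in general. The weighted variant is suggested in a footnote of Aouad and Désir (2022).

A RUMnet with $K$ samples is the uniform mixture whose $K^2$ utilities are $N_U(x,N_{\epsilon_{k_1}}(x),z,N_{\nu_{k_2}}(z))$, for $k_1,k_2\in[K]$. Each $N$ is a feed-forward network with bias terms, of unrestricted size.

**Fact 2.** *RUMnets with $K$ samples are dense among uniform mixtures with $K^2$ classes.*

Both facts are proved in Appendix A.

### 2.3. Main result

**Theorem 1.** *There is an absolute constant $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $3\le\kappa\le\eta^2\sqrt n$ and $0\le d\le n$. The least $S$ such that every RUM model is within $\eta$ of a mixture with $S$ classes is*
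$$\Theta\Big(\frac d\eta+\frac{\kappa\log n}{\eta^2}\Big)\ \text{ for uniform or weighted mixtures,}\qquad \Theta\Big(d+\frac{\kappa\log n}{\eta^2}\Big)\ \text{ for gated mixtures.}$$
*In particular, the number of samples that RUMnets require is*
$$K=\Theta\Big(\sqrt{d/\eta}+\sqrt{\kappa\log n}\,/\,\eta\Big).$$
*All implied constants are absolute.*

The restrictions on $n$, $\kappa$ and $d$ are used only for the lower bounds.

## 3. The Price of Personalization

In this section, we show that a model can be simple at every profile and still require many classes.

**Proposition 1.** *Let $m\ge1$, $d\ge2m+1$, $n\ge2m+3$, $\kappa\ge3$ and $0<\eta<1/10$. There is a RUM model $\pi$, infinitely differentiable in $z$, such that:*

1. *At every $z$, the model $\pi(\cdot,z,\cdot)$ is an equal mixture of two logit models.*
2. *Every gated mixture within $\eta$ of $\pi$ has more than $m$ classes.*
3. *Every weighted mixture within $\eta$ of $\pi$ has at least $m/(10\eta)$ classes.*

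The proof appears in Appendix B.1. The two types have opposite taste vectors $\theta$ and $-\theta$, and the customer's attributes determine only the unordered pair. How much a given class leans toward $\theta$ rather than $-\theta$ is then an odd function on a sphere. By the Borsuk–Ulam theorem, any $m$ classes are simultaneously undecided at some profile. An undecided class cannot reproduce the substitution pattern of a polarized population, and the other classes cannot compensate for it.

The argument uses only that the noise terms are independent and atomless. Replacing the softmax by another such smoothing kernel therefore does not help.

To show that both terms of Theorem 1 are needed, we also require the bound for a single profile without a logarithmic loss. Appendix B.2 supplies a proof.

**Proposition 2.** *Under the assumptions of Theorem 1, there is a RUM model, constant in $z$, such that every mixture within $\eta$ of it has $\Omega(\kappa\log n/\eta^2)$ classes.*

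## 4. Compact Representations

### 4.1. A continuous approximate Carathéodory theorem

The next result holds for any finite set $\Sigma$, with $\Delta$ its simplex. We write $|\cdot|$ for the Euclidean norm, so that $1-|p|^2$ measures how far $p\in\Delta$ is from a point mass.

**Proposition 3.** *Let $v_1,\dots,v_D\in[0,1]^\Sigma$, let $L=\log(3D)$, and let $\mu:\mathcal Z\to\Delta$ be continuous.*

*(a) For every integer $S\ge1$, there are continuous $p_1,\dots,p_S:\mathcal Z\to\Delta$ such that, for all $z$ and $j$,*
$$\sum_{k=1}^S\big(1-|p_k(z)|^2\big)\le2d+8,\qquad\Big|\Big\langle v_j,\frac1S\sum_{k=1}^Sp_k(z)-\mu(z)\Big\rangle\Big|\le\sqrt{L/S}.$$

*(b) For every integer $s\ge1$, there is a continuous $p:\mathcal Z\to\Delta$ such that each $p(z)$ has at most $2s+4d+20$ nonzero coordinates and $|\langle v_j,p(z)-\mu(z)\rangle|\le5\sqrt{L/s}$ for all $j$.*

Neither error bound involves $d$ or the modulus of continuity of $\mu$.

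The proof is in Appendices C.1 and C.2. For part (a), we start from $p_k=\mu$ and move toward point masses in small steps that barely increase an exponential potential. As long as $2d+6$ classes remain fractional, there is a $(d+1)$-dimensional space of admissible directions. This is one more dimension than $\mathcal Z$ has, which allows us to choose a nonzero direction continuously in $z$.

### 4.2. From rankings to logit classes

**Proposition 4.** *Let $\pi$ be a RUM model and let $L=\log(3n^\kappa)$.*

*(a) For every $S\ge1$, some uniform mixture with $S$ classes satisfies $\|\pi-\hat\pi\|<\sqrt{L/S}+(6d+25)/S$.*

*(b) For every $s\ge1$, some gated mixture with $2s+5d+20$ classes satisfies $\|\pi-\hat\pi\|<6\sqrt{L/s}$.*

The proof is in Appendix C.3. A gated class can change its ranking while its weight is zero. A uniform class carries weight $1/S$ throughout the change, which accounts for the extra factor $1/\eta$.

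Theorem 1 now follows. Proposition 4 gives the upper bounds, and Fact 2 transfers part (a) to RUMnets. For the lower bounds, take the larger of the bounds in Proposition 2 and in Proposition 1 with $m=\lfloor(d-3)/2\rfloor$. If $d\ge8$, then $m\ge d/4$. If $d<8$, Proposition 2 alone suffices.

Only continuous attributes count toward $d$. Categorical attributes turn $\mathcal Z$ into finitely many disjoint cubes, and the construction applies to each separately.

### 4.3. Continuous product attributes

Now let $\mathcal X=[-1,1]^{d_x}$, with the maximum norm. Nearly identical products must then be excluded. For example, take $d_x=1$ and $U=x$. The larger of two products is always chosen, while a mixture splits demand evenly as the products merge, so its error is at least $1/2$. Proposition 1 of Aouad and Désir (2022) should be read with a restriction of this kind; see Lu and Saito (2022) for a related distinction.

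Call an assortment *$\delta$-separated* if its products are at mutual distance at least $\delta$. Given a RUM model, choose $0<h\le\min\{1,\delta/3\}$ such that moving each product of such an assortment by at most $h$ changes the choice probabilities by at most $\eta$, for every $z$. Such an $h$ exists by continuity and compactness.

**Proposition 5.** *There is an absolute constant $C$ such that, if $\eta\le1/2$ and*
$$K^2\ge C\Big(\frac d\eta+\frac{\kappa d_x}{\eta^2}\log\frac{\kappa d_x}{\eta h}\Big),$$
*then some RUMnet with $K$ samples has error at most $4\eta$ for all customers and all $\delta$-separated assortments.*

The proof is in Appendix C.4. Roughness in the product attributes enters through a logarithm, and roughness in the customer attributes does not enter at all.

## 5. Conclusion

The number of latent classes that personalization requires is governed by the dimension of the customer attributes. No increase in network size removes this cost, and no roughness of preferences across customers raises it. A class-membership network reduces it by a factor of order $1/\eta$.

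These statements concern uniform error, which is the relevant criterion when one model must serve every mix of customers. Under one fixed customer distribution, the transitions can be confined to a set of small probability. Our constructions also give no useful bound on network size. The trade-off between size and the number of samples remains open, as do the cases $\kappa=2$ and $d\gg n$.

---

## Appendix A. Proofs of Section 2

Throughout the appendices, $N=|\Sigma|$, and $\rho_\sigma(x)$ is the number of products that $\sigma$ ranks below $x$.

**Proof of Fact 1.** Fix $z$ in a RUM model. Almost surely, the utilities are continuous and have no ties at $z$, so the ranking is constant near $z$. By dominated convergence, its law is continuous at $z$.

Conversely, given $\mu$, divide $[0,1]$ into consecutive intervals $[a_\sigma(z),b_\sigma(z)]$ of lengths $\mu_\sigma(z)$. Let $\nu$ be uniform on $[0,1]$ and constant in $z$, and put
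$$U=\sum_\sigma\big(\min\{\nu-a_\sigma(z),\,b_\sigma(z)-\nu\}\big)_+\,\rho_\sigma(x).$$
This function is continuous. It induces the strict ranking $\sigma$ whenever $\nu$ is interior to the interval of $\sigma$. ∎

**Proof of Fact 2.** Take $N_{\epsilon_{k_1}}\equiv k_1/K$ and $N_{\nu_{k_2}}\equiv k_2/K$. The map $(x,k_1/K,z,k_2/K)\mapsto u_{k_1k_2}(x,z)$ is continuous on a compact set, so networks $N_U$ approximate it uniformly (Hornik 1991). This argument applies to any compact $\mathcal X$. ∎

## Appendix B. Proofs of Section 3

### B.1. Proof of Proposition 1

**Step 1: The model.** Name $2m+3$ of the products $0$ and $(i,\pm)$, for $0\le i\le m$. For $\theta\in\mathbb R^{m+1}$, let $\mathrm{MNL}(\theta)$ be the logit model in which $(i,\pm)$ has utility $\pm\theta_i$ and every other product has utility zero.

For $\theta$ in the unit sphere $\mathbb S^m$, let $\zeta(\theta)\in\mathbb R^d$ be half the coefficient vector of the polynomial $(\sum_i\theta_it^i)^2$, padded with zeros. By Cauchy–Schwarz, $\zeta(\theta)\in\mathcal Z$. A product of nonzero polynomials is nonzero. Hence $\zeta$ has injective derivative, and $\zeta(\theta)=\zeta(\theta')$ exactly when $\theta'=\pm\theta$. This is a classical embedding of projective space.

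Let $\Pi$ be a smooth retraction of a tubular neighborhood onto $\zeta(\mathbb S^m)$. Let $\psi$ be a smooth function with compact support in this neighborhood that equals $1$ on $\zeta(\mathbb S^m)$. Fix a large $B$.

If $\Pi(z)=\zeta(\theta)$, let $\pi(\cdot,z,\cdot)$ be the equal mixture of $\mathrm{MNL}(B\psi(z)\theta)$ and $\mathrm{MNL}(-B\psi(z)\theta)$. Outside the neighborhood, use $\mathrm{MNL}(0)$. The definition does not depend on the sign of $\theta$, and $\theta$ can locally be chosen smoothly. The law of the ranking is therefore smooth in $z$, and Fact 1 shows that $\pi$ is a RUM model.

**Step 2: A measure of polarization.** For $\theta\in\mathbb S^m$, let $\alpha_\theta$ be the probability distribution that gives mass $((\pm\theta_i)_+)^2$ to product $(i,\pm)$. It is continuous in $\theta$, and its support is disjoint from that of $\alpha_{-\theta}$.

For a random ranking, let $X_\theta\in[0,1]$ be the $\alpha_\theta$-mass of the products ranked below $0$, and put
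$$T_\theta=\mathbb E\,(X_\theta-X_{-\theta})^2\le1.$$
Expanding the square gives
$$T_\theta=\sum_{a,b}(\alpha_\theta-\alpha_{-\theta})(a)\,(\alpha_\theta-\alpha_{-\theta})(b)\,\Pr[\,0\text{ is chosen from }\{0,a,b\}\,].$$
Thus $T_\theta$ is linear in the choice probabilities, and the absolute values of its coefficients sum to $4$. We always evaluate it at the profile $z=\zeta(\theta)$.

Both components of $\pi$ satisfy
$$|\mathbb EX_\theta-\mathbb EX_{-\theta}|=\sum_i\theta_i^2\tanh(B|\theta_i|/2),$$
which tends to $1$ uniformly on $\mathbb S^m$ as $B\to\infty$. Choose $B$ so that $T_\theta(\pi)\ge1-\eta$ for all $\theta$. Every $\hat\pi$ within $\eta$ of $\pi$ then satisfies
$$T_\theta(\hat\pi)\ge1-5\eta\qquad\text{for all }\theta.\tag{1}$$

**Step 3: Undecided classes are not polarized.** Consider a single logit class, and condition on the noise of product $0$. Then $X_\theta$ and $X_{-\theta}$ are independent, and both conditional means are nondecreasing in that noise. Chebyshev's association inequality gives $\mathbb E[X_\theta X_{-\theta}]\ge\mathbb EX_\theta\,\mathbb EX_{-\theta}$. If the two means have a common value $q$, it follows that
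$$T_\theta\le2q-2q^2\le1/2.\tag{2}$$

**Step 4: Many classes are undecided at once.** For class $k$ of $\hat\pi$, let $g_k(\theta)=\mathbb EX_\theta-\mathbb EX_{-\theta}$, computed at $z=\zeta(\theta)$. This function is continuous. It is odd because $\zeta(-\theta)=\zeta(\theta)$.

The Borsuk–Ulam theorem states that every continuous odd map $\mathbb S^m\to\mathbb R^m$ has a zero. Hence any set of at most $m$ of the functions $g_k$ has a common zero $\theta$. Let $\omega$ be the total weight of these classes at $\zeta(\theta)$. By (2), $T_\theta(\hat\pi)\le1-\omega/2$, so (1) gives $\omega\le10\eta<1$.

If $S\le m$, we could take all classes and obtain $\omega=1$. Hence $S>m$. For constant weights, taking the $m$ heaviest classes gives $m/S\le10\eta$. ∎

### B.2. Proof of Proposition 2

We use an encoding argument in the manner of Liberty et al. (2016), Larsen and Nelson (2017) and Alon and Klartag (2017). Put $\Lambda=\kappa\log n/\eta^2$. The assumptions imply that $\Lambda\le n$ and that $n\ge9\eta_0^{-4}$ is large.

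**Step 1: Many separated models.** Let $h=\kappa-2$ and $q=\lfloor n^{1/4}\rfloor$, and let $r$ be the largest odd integer not exceeding $(72\eta)^{-2}$. We use a product $0$, a set of $\lfloor n/2\rfloor$ *probes*, and at most $n^{3/4}$ *references* indexed by $[r]\times[h]\times[q]$. Only the position of each product relative to $0$ will matter.

Each reference is ranked below $0$ independently with probability $2^{-1/h}$. For a word $c\in[q]^{r\times h}$, put $R_l(c)=\{(l,i,c_{li}):i\in[h]\}$. Let $\xi_l(c)=1$ if all of $R_l(c)$ is below $0$, and $\xi_l(c)=-1$ otherwise. For fixed $c$, these are independent fair signs.

A model is specified by assigning a word to each probe. A probe $a$ with word $c$ is ranked below $0$ exactly when $\sum_l\xi_l(c)>0$.

Let $\beta=\mathbb E|\sum_l\xi_l(c)|/r$. Khintchine's inequality gives $\beta\ge(2r)^{-1/2}$. Conditional on the references in row $l$, the sign of the sum has mean $\beta\xi_l(c)$. If $c$ and $c'$ agree in $g$ entries of row $l$, then $0$ is therefore chosen from $\{0,a\}\cup R_l(c')$ with probability
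$$\tfrac14\big(1+\beta\,\mathbb E[\xi_l(c)\xi_l(c')]\big)=\tfrac14\big(1+\beta(2^{g/h}-1)\big).$$
The values for $g=h$ and for $g\le h/2$ differ by more than $\beta/8>6\eta$.

Greedy selection gives a set $\mathcal C$ of at least $(\sqrt q/2)^{rh}$ words, any two of which agree in at most half their entries. Any two then have $g\le h/2$ in some row. Assigning words of $\mathcal C$ to the probes yields $\exp(\Omega(n\Lambda))$ models. Any two differ by more than $6\eta$ on some assortment $\{0,a\}\cup R$, where $a$ is a probe and $R$ consists of $h$ references.

**Step 2: Encoding the weights and references.** Suppose that each of these models is within $\eta$ of a mixture with $S\le\Lambda$ classes, and fix any $z$. By splitting classes and adding empty ones, we may assume that there are $2S$ classes, each of weight at most $1/S$.

Put $t_{kx}=(1+e^{u_k(x)-u_k(0)})^{-1}$. Class $k$ chooses $0$ from $\{0\}\cup A$ with probability
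$$F=\Big(1+\sum_{x\in A}(1/t_{kx}-1)\Big)^{-1},\qquad\text{and}\qquad 0\le\frac{\partial F}{\partial t_{kx}}=\frac{F^2}{t_{kx}^2}\le1.$$
Round the weights down, and the values $t_{kx}$ of the references up, to multiples of $n^{-3}$. This takes $O(Sn^{3/4}\log n)=O(Sn)$ bits and changes the probabilities by at most $(2S+\kappa)n^{-3}\le\eta$.

**Step 3: Encoding one probe.** Fix a probe $a$ and write $t_k=t_{ka}$. We must recover $\sum_kw_k\phi_{kR}(t_k)$ for every $R$, where the $\phi_{kR}$ are known $1$-Lipschitz functions on $[0,1]$. We use randomized truncation (Rhee and Glynn 2015).

Let $t^{(i)}$ denote $t$ truncated to $i$ binary digits, and let $\ell$ be the least integer with $4^\ell S\ge18\Lambda$. Draw independent integers $G_k\ge0$ with $\Pr[G_k\ge i]=(2/3)^i$. Estimate $\phi_{kR}(t_k)$ by
$$\phi_{kR}(t_k^{(\ell)})+\sum_{i=1}^{G_k}(3/2)^i\Big(\phi_{kR}(t_k^{(\ell+i)})-\phi_{kR}(t_k^{(\ell+i-1)})\Big).$$
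This estimate is unbiased, and the sum has absolute value at most $3\cdot2^{-\ell}$.

Since $\sum_kw_k^2\le1/S$, Hoeffding's inequality bounds the probability that the weighted estimate errs by more than $\eta$ by $2\exp(-\eta^24^\ell S/18)\le2n^{-\kappa}$. There are at most $n^{\kappa-2}$ sets $R$. Also, $\sum_kG_k\le8S$ with probability at least $1/2$.

Some outcome therefore has all errors at most $\eta$ and $\sum_kG_k\le8S$. Recording the $G_k$ in unary, together with the required digits, takes at most $2S(\ell+9)$ bits.

**Step 4: Counting.** Each model now has a description of $O(Sn(\ell+1))$ bits that determines the probabilities of Step 1 within $3\eta$. Distinct models have distinct descriptions. Hence $\Lambda/S=O(1+\log(\Lambda/S))$, which forces $S=\Omega(\Lambda)$. ∎

## Appendix C. Proofs of Section 4

### C.1. Preliminary results

**Lemma 1.** *If $G$ is positive semidefinite of order $2r$, then $G-2\operatorname{diag}G$ is negative semidefinite on a subspace of dimension $r$.*

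*Proof.* Rows with zero diagonal entry vanish. Rescale the remaining block to have unit diagonal, which preserves inertia. Its trace is at most $2r$, so at most $r$ of its eigenvalues exceed $2$. ∎

**Lemma 2.** *Let $Z\subset\mathbb R^d$ be compact. Let $Q(z)$ be a continuous family of symmetric operators on a Euclidean space, each with at least $d+1$ negative eigenvalues. Then there is a continuous unit vector $y(z)$ with $\langle y(z),Q(z)y(z)\rangle<0$ on $Z$.*

*Proof.* By compactness, there is $a>0$ such that each $Q(z)$ has $d+1$ eigenvalues at most $-3a$. Choose a symmetric polynomial family $\tilde Q$ with $Q\preceq\tilde Q\preceq Q+2a\,\mathrm{Id}$ on $Z$.

Let $R(z)$ be the Frobenius projection of $-\tilde Q(z)$ onto the positive semidefinite cone. Then $R$ is Lipschitz, say with constant $C$, and each $R(z)$ has $d+1$ eigenvalues at least $a$. A standard Gaussian vector $g$ therefore satisfies $\Pr[|R(z)g|\le t]\le(t/a)^{d+1}$.

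Take a $\delta$-net of $Z$ with $O(\delta^{-d})$ points. If $|g|\le1$ and $R(z)g=0$ for some $z$, then $|R(z')g|\le C\delta$ at a point $z'$ of the net. This has probability $O(\delta)$. Letting $\delta\to0$, we find a vector $g$ with $R(z)g\ne0$ for every $z$.

Put $y=Rg/|Rg|$. This vector lies in the negative spectral subspace of $\tilde Q$, so $\langle y,Qy\rangle\le\langle y,\tilde Qy\rangle<0$. ∎

For the next lemma, let $P$ be a product of probability simplices, and let $V$ be the linear space parallel to its affine hull. Derivatives are taken with respect to $p$.

**Lemma 3.** *Let $\Phi(z,p)$ and $I(p)$ be twice differentiable in $p$ near $P$, and jointly continuous together with these derivatives. Assume that $I\ge0$ and $\nabla^2I\preceq-2\alpha\,\mathrm{Id}$ on $P$, for some $\alpha>0$. Assume also that there are $b,\gamma>0$ with the following property.*

> *(H) Whenever $z\in\mathcal Z$ and $I(p)\ge b$, the Hessian $\nabla^2\Phi(z,p)$ is negative semidefinite on a $(d+3)$-dimensional subspace of $V$ whose vectors are supported on $\{i:p_i\ge\gamma\}$.*

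*Then, for every continuous $p^0:\mathcal Z\to P$ and every $\varepsilon_0>0$, there is a continuous $p:\mathcal Z\to P$ with*
$$I(p(z))\le b+1,\qquad\Phi(z,p(z))\le\Phi(z,p^0(z))+\varepsilon_0\qquad\text{for all }z.$$

*Proof.* Let $P^\circ$ be the set of points of $P$ with positive coordinates. After an arbitrarily small perturbation, we may assume that $p^0$ takes values in $P^\circ$. We fix $\varepsilon\in(0,1)$, and then a sufficiently small $t\in(0,1)$.

**Step 1: Admissible directions.** For $p\in P^\circ$, define a quadratic form on $V$ by
$$Q_{z,p}(y)=\langle y,\nabla^2\Phi\,y\rangle-2\varepsilon|y|^2+\varepsilon\gamma^2\sum_i\frac{y_i^2}{p_i^2}+t^{-4}\big(\langle\nabla\Phi,y\rangle^2+\langle\nabla I,y\rangle^2\big).$$
Suppose that $I(p)\ge b$. On the vectors of the subspace in (H) that are orthogonal to both gradients, this form is at most $-\varepsilon|y|^2$. It thus has at least $d+1$ negative eigenvalues.

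Put $H=2+\max_{\mathcal Z\times P}\|\nabla^2\Phi\|$. Every unit vector $y\in V$ with $Q_{z,p}(y)<0$ satisfies
$$\langle y,\nabla^2\Phi\,y\rangle\le2\varepsilon,\qquad|y_i|\le\frac{\sqrt{H/\varepsilon}}{\gamma}\,p_i,\qquad|\langle\nabla\Phi,y\rangle|,\ |\langle\nabla I,y\rangle|\le\sqrt H\,t^2.$$
For $t$ small enough, uniformly in $z$, $p$ and $y$, it follows that $p+t'y\in P^\circ$ for $0\le t'\le t$. Taylor's theorem and the uniform continuity of $\nabla^2\Phi$ then give
$$\Phi(z,p+t'y)\le\Phi(z,p)+2\varepsilon t^2,\qquad I(p+t'y)\le I(p)+\sqrt H\,t^3-\alpha t'^2.\tag{3}$$
We also require $\sqrt H\,t^3\le\min\{1,\alpha t^2\}/2$.

**Step 2: One update.** Let $p:\mathcal Z\to P^\circ$ be continuous. Apply Lemma 2 to $Q_{z,p(z)}$ on the compact set $\{z:I(p(z))\ge b\}$, obtaining $y(z)$. On this set, replace $p(z)$ by
$$p(z)+t\,\min\{1,\,2(I(p(z))-b)\}\;y(z).$$
Leave $p$ unchanged elsewhere. The step vanishes where $I=b$, so the new map is continuous. It takes values in $P^\circ$.

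**Step 3: Iteration.** By (3), an update never raises $I$ by more than $1/2$. Wherever $I\ge b+1/2$, it lowers $I$ by at least $\alpha t^2/2$. Hence the inequality $I\le b+1$ persists at a point $z$ once it holds there, and it holds at every $z$ after $\lceil2\max_PI/(\alpha t^2)\rceil$ updates.

The total increase of $\Phi$ is at most $2\varepsilon(2\max_PI/\alpha+1)$, which can be made arbitrarily small by the choice of $\varepsilon$. ∎

### C.2. Proof of Proposition 3

Let $f_1(z),\dots,f_{2D}(z)$ be the vectors $\pm(v_j-\langle v_j,\mu(z)\rangle\mathbf 1)$. Each has mean zero under $\mu(z)$, and its entries lie in an interval of length one inside $[-1,1]$.

**Part (a).** Take $P=\Delta^S$ and $\lambda=4\sqrt{L/S}$, and define
$$I(p)=\sum_k(1-|p_k|^2),\qquad M_{jk}=\sum_\sigma p_{k\sigma}e^{\lambda f_{j\sigma}(z)},\qquad\Phi_j=\prod_kM_{jk}^{1/2},\qquad\Phi=\sum_j\Phi_j.$$

We verify (H) with $b=2d+7$ and $\gamma=1/(2NS)$. A block $p_k$ with at most one coordinate of size at least $\gamma$ contributes at most $2N\gamma=1/S$ to $I$. Any other block contributes at most $1$. So if $I(p)\ge b$, we can select $2d+6$ blocks that each have two coordinates of size at least $\gamma$.

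In each selected block, let $e_k$ be the difference of the two corresponding basis vectors, and put $a_{jk}=\partial_{e_k}\log M_{jk}$. Since $M_{jk}$ is linear in $p_k$, the second derivative of $\Phi$ along $\sum_kc_ke_k$ is
$$\sum_j\Phi_j\Big[\frac14\Big(\sum_kc_ka_{jk}\Big)^2-\frac12\sum_kc_k^2a_{jk}^2\Big]=\frac14\,c^\top(G-2\operatorname{diag}G)\,c,\qquad G=\sum_j\Phi_j\,a_ja_j^\top.$$
Lemma 1 yields (H).

Start from $p_k^0=\mu$, where Hoeffding's lemma gives $M_{jk}\le e^{\lambda^2/8}$. Lemma 3 with $\varepsilon_0=1$ produces a continuous $p$ with $I\le2d+8$ and $\Phi\le3De^{S\lambda^2/16}=e^{2L}$. By Jensen's inequality,
$$\frac\lambda2\sum_k\langle f_j,p_k\rangle\le\log\Phi_j\le2L.$$
Dividing by $\lambda S/2$ gives the claim.

**Part (b).** Take $P=\Delta$, $\lambda=\sqrt{Ls/6}$ and a small $\tau>0$, and define
$$I(p)=\sum_\sigma\frac{p_\sigma}{p_\sigma+\tau},\qquad\Phi=\log\sum_je^{\lambda\langle f_j(z),p\rangle}+\frac{6\lambda^2}{s^2}\sum_\sigma\big(1-e^{-sp_\sigma}\big).$$
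The function $I$ is strongly concave on $\Delta$.

We verify (H) with $b=s+2d+9$ and $\gamma=\tau/N$. The coordinates below $\gamma$ contribute at most $1$ to $I$ in total, and those above $1/s$ contribute at most $s$. So if $I(p)\ge b$, we can select $2d+8$ coordinates in $[\gamma,1/s]$.

On these coordinates, the Hessian of the first term of $\Phi$ is a covariance matrix $G$ with diagonal entries at most $\lambda^2$. The Hessian of the second term is at most $-(6/e)\lambda^2\,\mathrm{Id}\preceq-2\operatorname{diag}G$. Lemma 1 gives a subspace of dimension $d+4$, and intersecting it with $V$ yields (H).

At $p^0=\mu$, we have $\Phi\le\log(2D)+6\lambda^2/s$. Lemma 3 with $\varepsilon_0=\log(3/2)$ gives a continuous $p$ with $I\le s+2d+10$ and $\lambda\langle f_j,p\rangle\le\Phi\le2L$. Every error is thus at most $2\sqrt{6L/s}$, and at most $2s+4d+20$ coordinates of $p$ exceed $\tau$.

Finally, replace each $p_\sigma$ by $(p_\sigma-\tau)_+$ and renormalize. This operation is continuous and moves $p$ by at most $2N\tau$ in $\ell_1$. Since $2\sqrt6<5$, the claim follows for small $\tau$. ∎

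### C.3. Proof of Proposition 4

We apply Proposition 3 to the vectors $v_{x,A}$, of which there are at most $n^\kappa$. A logit class with utility $c\rho_\sigma$, where $c\ge0$, has choice probabilities within $\kappa e^{-c}$ of $v_{x,A}(\sigma)$.

**Part (a).** Put $\iota_k=1-|p_k(z)|^2$ and
$$u_k(x,z)=B\sum_\sigma\big(p_{k\sigma}(z)-\tfrac12\big)_+\,\rho_\sigma(x).\tag{4}$$
We claim that the choice probability of class $k$ is within $3\iota_k+\kappa e^{-B/6}$ of $\langle v_{x,A},p_k\rangle$. This is trivial if $\iota_k>1/3$. Otherwise, some $\sigma$ has $p_{k\sigma}\ge1-\iota_k\ge2/3$. Then $u_k=c\rho_\sigma$ with $c\ge B/6$, and $|v_{x,A}(\sigma)-\langle v_{x,A},p_k\rangle|\le\iota_k$, which proves the claim.

Averaging over $k$ bounds the error by $\sqrt{L/S}+(6d+24)/S+\kappa e^{-B/6}$. It remains to take $B$ large.

**Part (b).** Let $p$ be given by Proposition 3(b), and put $r=2s+4d+20$ and $S=r+d$. We must assign the changing support of $p(z)$ to $S$ fixed classes.

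**Step 1: The space of assignments.** For $T\subseteq\Sigma$, let $Y(T)$ be the set of nonnegative $S\times N$ matrices that have at most one nonzero entry in each row and a nonzero column for each $\sigma\in T$.

Shrink the columns outside $T$ to zero and normalize the others. This is a deformation retraction of $Y(T)$ onto the space of $|T|$-tuples of distributions on $[S]$ with pairwise disjoint supports. If $T$ is empty, that space is a point. If $1\le|T|\le S$, it is the complex $\mathrm{Hom}(K_{|T|},K_S)$, which is homotopy equivalent to a wedge of $(S-|T|)$-dimensional spheres (Babson and Kozlov 2006, Proposition 4.5). Hence $Y(T)$ is nonempty and $(d-1)$-connected whenever $|T|\le r$.

**Step 2: A continuous assignment.** Fix a small $\tau>0$. Triangulate $\mathcal Z$ so that each $p_\sigma$ varies by less than $\tau$ on every simplex. For a closed simplex $F$, let $T(F)$ be the set of rankings $\sigma$ with $p_\sigma>0$ throughout $F$. Then $|T(F)|\le r$, and $Y(T(F'))\subseteq Y(T(F))$ for every face $F'$ of $F$.

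By Step 1, we can extend over the simplices in order of increasing dimension. This gives a continuous matrix $W(z)$ with $W(F)\subseteq Y(T(F))$ for every $F$. In particular, column $\sigma$ of $W(z)$ is nonzero whenever $p_\sigma(z)\ge\tau$.

**Step 3: The mixture.** Let $\bar p$ be the normalization of $((p_\sigma-\tau)_+)_\sigma$. Put $w_{k\sigma}=\bar p_\sigma W_{k\sigma}/\sum_lW_{l\sigma}$, with value zero when $\bar p_\sigma=0$. These functions are continuous because $0\le w_{k\sigma}\le\bar p_\sigma$. Define
$$w_k=\sum_\sigma w_{k\sigma},\qquad u_k=B\sum_\sigma w_{k\sigma}\,\rho_\sigma.$$
Each class has at most one nonzero $w_{k\sigma}$, and $\sum_kw_{k\sigma}=\bar p_\sigma$. The mixture is therefore within $\sum_kw_k\kappa e^{-Bw_k}\le S\kappa/B$ of $\langle v_{x,A},\bar p\rangle$.

The total error is at most $5\sqrt{L/s}+2N\tau+S\kappa/B$. Take $\tau$ small and $B$ large. ∎

### C.4. Proof of Proposition 5

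**Step 1: Shifted grids.** Let $J=\lceil\kappa d_x/\eta\rceil$. For $a\in[J]$, consider the grid whose walls in each coordinate lie at $h(\mathbb Z+a/J)$. Choose a representative product in each cell that meets $\mathcal X$.

Call a product *safe* for $a$ if it is at distance at least $h/(3J)$ from every wall, and call an assortment safe if all its products are. Each coordinate of a product is too close to a wall for at most one $a$. An assortment is therefore unsafe for at most $\kappa d_x\le\eta J$ values of $a$.

**Step 2: Types.** Let $\Sigma$ consist of the pairs $(a,\sigma)$, where $\sigma$ ranks the representatives of grid $a$. Under $\mu(z)$, draw $a$ uniformly and then draw $\sigma$ from the RUM model at $z$. The map $\mu$ is continuous by Fact 1.

Let $\rho_{a,\sigma}$ be a continuous function on $\mathcal X$ whose value at each safe product is the rank of its representative. Such a function exists because the safe parts of the cells are disjoint compact sets.

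For a $\delta$-separated $A$, let $v'_A(a,\sigma)$ indicate that $A$ is unsafe for $a$. Let $v_{x,A}(a,\sigma)$ indicate that $A$ is safe and that the representative of $x$ is ranked first among those of $A$. Then
$$\langle v'_A,\mu(z)\rangle\le\eta,\qquad|\langle v_{x,A},\mu(z)\rangle-\pi(x,z,A)|\le2\eta.$$
These vectors depend only on the positions of the coordinates relative to the multiples of $h/(3J)$. Hence $L=O(\kappa d_x\log(J/h))$ in Proposition 3.

**Step 3: Rounding.** Apply Proposition 3(a) with $S=K^2$, and define the utilities by (4). As in Appendix C.3, the choice probability of class $k$ is within $\langle v'_A,p_k\rangle+3\iota_k+\kappa e^{-B/6}$ of $\langle v_{x,A},p_k\rangle$.

For large $B$, the total error is less than $3\eta+2\sqrt{L/S}+(6d+25)/S$. This is at most $4\eta$ when $C$ is large enough, and Fact 2 completes the proof. ∎
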